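\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\rw}{\rho_{\mathrm{worst}}}
\newcommand{\ra}{\rho_{\mathrm{avg}}}

\begin{document}
\title{Error Correcting Coded Caching with Many Errors: The Optimal Payload-Memory Tradeoff and the Limit of Concatenation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For coded caching with $N$ files, $K\ge N$ users and the Chen--Fan--Letaief prefetching at cache size $M=1/K$, Karat, Thomas and Rajan showed that concatenating the error-free delivery with a classical code is an optimal linear way to correct errors. We show that, among small buffers, $1/K$ is the exact limit of this approach. If $K>N\ge2$ and $1/K<M\le1/N$, then for long enough files and sufficiently many errors a linear scheme has smaller peak length than every concatenated scheme, whatever prefetching the latter uses. More generally, define the payload rate of a delivery as the number of files that a classical code of the same length and distance could carry. When the number of errors exceeds a threshold that is exponential in the file size $F$, we determine the minimum peak and average payload rates over all schemes, linear or not, to within $O(1/F)$ for every $N$, $K$ and $M$. The peak value is the lower bound of Yu, Maddah-Ali and Avestimehr, which an error-free link cannot attain in general. In this regime concatenation can lose a factor arbitrarily close to $2$ in payload rate, although the loss in length is an exponentially small fraction.
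\end{abstract}

\section{Introduction}
In coded caching \cite{MaN}, $K$ users each store $M$ files' worth of data from a library of $N$ files, and a server later answers all their demands with one broadcast. For $K\ge N$ and $M\le1/K$, the scheme of Chen, Fan and Letaief (CFL) \cite{CFL} caches sums of subfiles and has the optimal peak rate $N(1-M)$.

Karat, Thomas and Rajan \cite{KTR} studied CFL prefetching when up to $\delta$ broadcast symbols may be corrupted. Each demand induces an index coding problem, and they proved that its generalized independence number $\alpha$ equals its min-rank $\kappa$. The bounds of \cite{DSC,ByC} then show that concatenation with a classical code is the best linear delivery. The same conclusion has been reached for several uncoded prefetching schemes \cite{KTR2,KDTR,KR}. For index coding in general, Dau, Skachek and Chee \cite{DSC} showed that concatenation is the best linear scheme when the field is large compared with $\delta$ and $\kappa$. They also found a binary instance, the pentagon with $\delta=2$, where it loses one symbol.

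These results fix the side information. In caching the side information is designed, so a bad instance need not arise at a good prefetching scheme. We ask how far beyond $M=1/K$ concatenation stays optimal when the prefetching is optimized too, and what the optimum is when it does not. The contributions are as follows.

\begin{itemize}
\item For any linear index coding problem with $K$ users and all large $\delta$, the $\kappa$-bound holds with $\kappa$ replaced by $\alpha$ plus a constant that depends only on $K$. Over fields of size at least $12K!$, the condition $\alpha=\kappa$ used in \cite{KTR} is necessary as well as sufficient for concatenation to be the best linear scheme for every $\delta$ (Section~\ref{sec:alpha}).
\item For all $N,K,M$ and $\delta$ exponentially large in the file size $F$, the minimum peak and average payload rates (defined in Section~\ref{sec:model}) over all schemes are found to within $O(1/F)$. The lower bound holds for every $\delta$ (Sections~\ref{sec:lower} and~\ref{sec:opt}).
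\item Let $K>N\ge2$. For $M\le1/K$ and integer $MF$, concatenation has the least peak length for every $\delta$. For $1/K<M\le1/N$ it does not, once $F$ and then $\delta$ are large: a joint scheme stays on the line $N(1-M)$ up to $M=1/N$. For binary symbols and general parameters, the largest limiting loss factor in peak payload rate lies between $2$ and $2.00884$ (Section~\ref{sec:concat}).
\end{itemize}

The gains occur beyond the Plotkin point, which for binary symbols means an error fraction above $1/4$. There they enlarge the files that can be delivered by a constant factor, but they shorten the broadcast only slightly. We claim no gain at positive code rate.

Several ingredients come from earlier work. The entropy argument in Section~\ref{sec:lower} is that of Yu, Maddah-Ali and Avestimehr \cite{YMA}, which we adapt to errors and to weighted averages. Our prefetching combines MDS parities across files, as in \cite{TC}, with Reed--Solomon coding within files, as in \cite{MT,Tun}. Failure of source-channel separation against an adversary was shown for other sources in \cite{KMP}, and positive definite functions were used to study maps into Hamming spaces in \cite{Pol,Sam}. The main new step is the delivery code of Theorem~\ref{thm:alpha}, which nearly meets the $\alpha$-bound even when $\kappa$ is much larger than $\alpha$.

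Throughout, $[K]=\{1,\dots,K\}$, $x^+=\max(x,0)$, and logarithms and entropies are to base $q$ unless marked otherwise. We write
\[
D=2\delta+1,\quad \gamma=1-1/q,\quad J=\min(N,K),\quad C=3K!.
\]
The largest size of a code in $\F_q^n$ with minimum distance at least $D$ is $A_q(n,D)$, with $A_q(0,D)=1$. The shortest length of a linear code of dimension $k$ and distance at least $D$ is $N_q[k,D]$. The Plotkin bound \cite{Plo} states that a code with $S$ words, length $n$ and distance at least $D$ satisfies
\begin{equation}
\gamma n\ge D(1-1/S). \label{eq:plotkin}
\end{equation}

\section{Preliminaries and Background}

\subsection{Generalized Index Coding and Error Correction}
An instance $\mathcal I$ has a message vector in $\F_q^m$ and $K$ users. Each user knows one linear function of this vector and wants another, and both may be vector valued. Thus a user here is a group of receivers of \cite{KTR} that share their side information.

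Let $V_k$ be the kernel of the function known to user $k$, and let $U_k\subseteq V_k$ be the subspace on which the wanted function also vanishes. Put
\[
\mathcal Z=\bigcup_{k\in[K]}(V_k\setminus U_k).
\]
A linear encoder $L$ corrects $\delta$ errors if and only if $Lz$ has weight at least $D$ for every $z\in\mathcal Z$. Let $\mathcal N_q[\mathcal I,\delta]$ be the least length of such an encoder. The min-rank is $\kappa=\mathcal N_q[\mathcal I,0]$. The generalized independence number $\alpha$ is the largest dimension of a subspace contained in $\mathcal Z\cup\{0\}$. By \cite{DSC,ByC},
\begin{equation}
N_q[\alpha,D]\le\mathcal N_q[\mathcal I,\delta]\le N_q[\kappa,D], \label{eq:bounds}
\end{equation}
and the right side is the length obtained by linear concatenation.

\subsection{Error Correcting Coded Caching}\label{sec:model}
The library consists of files $X_1,\dots,X_N\in\F_q^F$. The cache $Y_k$ of user $k$ is any function of the library with at most $q^{MF}$ values, where $0\le M\le N$. For each demand $\bd\in[N]^K$ the server applies a deterministic encoder and sends a word of $\F_q^{n_\bd}$. User $k$ must recover $X_{d_k}$ for every library and every pattern of at most $\delta$ symbol errors. The number of distinct files in $\bd$ is $N_e(\bd)$, and the peak length is $\max_\bd n_\bd$.

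Two libraries are \emph{confusable} for $\bd$ if, for some $k$, they have the same $Y_k$ and different $X_{d_k}$. An encoder corrects $\delta$ errors exactly when it maps confusable libraries to words at distance at least $D$.

For large $\delta$, most of the length is redundancy that any scheme must pay. We therefore measure a delivery by its \emph{payload rate}
\[
P_\bd=\tfrac1F\log A_q(n_\bd,D).
\]
For $\delta=0$ this is the usual rate $n_\bd/F$. It is nondecreasing in $n_\bd$, so a strictly smaller peak payload rate implies a strictly smaller peak length.

For given $q,N,K,M,F,\delta$, let $P^*_{\mathrm{worst}}$ and $P^*_{\mathrm{avg}}$ be the minima over all schemes of $\max_\bd P_\bd$ and of $\mathbb E_\bd[P_\bd]$, with $\bd$ uniform. Note that $P^*_{\mathrm{avg}}$ averages payloads, whereas the average rate of \cite{KTR} averages lengths.

A scheme is \emph{concatenated} if each of its encoders is an error-free encoder, with $S_\bd$ possible outputs, followed by an injective map into a code of distance at least $D$. The prefetching and both stages may be nonlinear. Let $R_0(M)$ be the optimal error-free peak rate, that is, the infimum of $\max_\bd\frac1F\log S_\bd$ over all $F$ and all error-free schemes. Since $A_q(n_\bd,D)\ge S_\bd$, every concatenated scheme satisfies
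\begin{equation}
\max_\bd P_\bd\ge R_0(M). \label{eq:concat}
\end{equation}

Concatenation approaches this bound as $F\to\infty$, uniformly in $\delta$. To see this, repeat a nearly optimal error-free scheme, send the leftover symbols uncoded, and use a shortest outer code. Because $A_q(n,D)\le qA_q(n-1,D)$, the last step adds at most $1/F$ to the payload rate.

\subsection{Bounds for the Error-Free Link}
For integers $0\le r<s\le J$ and $i\in[J]$, define
\[
e_i^{s,r}=\begin{cases}1&\text{if } i\le r,\\ (1-i/s)^+&\text{if } i>r.\end{cases}
\]
Given positive weights $p_1,\dots,p_J$, let $\rho_p(M)$ be the lower convex envelope on $[0,N]$ of the points
\begin{equation}
\Big(0,\sum_ip_i\Big),\qquad\Big(\frac{N-r}s,\ \sum_ip_ie_i^{s,r}\Big),\quad 0\le r<s\le J. \label{eq:points}
\end{equation}
The choice $(s,r)=(1,0)$ gives the point $(N,0)$, so $\rho_p$ is nonincreasing. We write $\rw$ for the weights $p_i=1$ and $\ra$ for the weights $p_i=\Pr(N_e(\bd)\ge i)$.

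For $p_i=1$ the ordinate of the point $(s,r)$ is $\frac{s-1}2+\frac{r(r+1)}{2s}$. Hence $\rw$ is the lower bound of \cite[Thm.~2 and Remark~6]{YMA}. We use two further results of that paper, for $q=2$, and only in Example~\ref{ex:small} and Corollary~\ref{cor:two}. First, \cite[Sec.~IV-A]{YMA} gives
\begin{equation}
R_0(M)\le2.00884\,\rw(M). \label{eq:ymaup}
\end{equation}
Second, let $\max(1,K-N+1)\le j\le K-1$, and write $N=u(K-j)+v$ with integers $u$ and $1\le v\le K-j$. If $v+u(K-2j-1)/2\le0$, then \cite[Thm.~4]{YMA} gives
\begin{equation}
R_0(M)\ge\frac{2K-j+1}{j+1}-\frac{K(K+1)}{j(j+1)}\cdot\frac MN. \label{eq:ymalow}
\end{equation}
This bound is stated there for long files, and it applies to $R_0$ because a scheme can be repeated.

\section{Generalized Independence Number and Many Errors}\label{sec:alpha}
In this section we show that for large $\delta$ the optimal length is governed by $\alpha$ and not by $\kappa$. We begin with an explicit caching scheme that beats all concatenated schemes.

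\begin{exmp}\label{ex:small}
Let $q=2$, $N=2$, $K=3$, $M=1$ and $F=2t$ with $t\ge2$. Put $Q=2^t$ and write $X_1=(x_1,x_2)$ and $X_2=(y_1,y_2)$ over $\F_Q$. The three caches are
\[
(x_1,y_1),\qquad(x_2,y_2),\qquad(x_1+x_2,\ y_1+y_2).
\]
Changing the basis of both files permutes the users arbitrarily. It is therefore enough to serve the demands $(1,1,2)$ and $(1,1,1)$.

Let $\psi:\F_Q\to\F_2^{Q-1}$ be a linear encoder of the simplex code, whose nonzero words have weight $Q/2$. Let $[x,y]$ be the $(Q-1)\times(Q-1)$ array with entries $\psi(x)_i+\psi(y)_j$. Its weight is $Q(Q-1)/2$ if exactly one of $x,y$ is nonzero, and $Q(Q-2)/2$ if both are. For the demand $(1,1,2)$ the server sends
\[
[x_1+x_2,\,y_1],\qquad[x_1+x_2,\,y_2],\qquad\psi(x_1+x_2),
\]
which has length $(Q-1)(2Q-1)$.

A vector of $V_1\setminus U_1$ has $x_1=y_1=0$ and $x_2\ne0$. Its image has weight at least
\[
\tfrac12Q(Q-1)+\tfrac12Q(Q-2)+\tfrac12Q=Q(Q-1).
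\]
User 2 is symmetric. A vector of $V_3\setminus U_3$ has $x_1=x_2$ and $y_1=y_2\neq0$, so its image has weight $Q(Q-1)$. For the demand $(1,1,1)$ the server sends $2Q-1$ copies of $\psi(x_1+\xi x_2)$ with a fixed $\xi\notin\{0,1\}$, which gives weight at least $Q(Q-1)$ on $\mathcal Z$.

By \eqref{eq:plotkin}, a classical code with this length and distance has at most $2Q$ words, so it carries $F/2+1$ bits. But \eqref{eq:ymalow} with $j=2$ shows that error-free delivery needs $2F/3$ bits under any prefetching.

For instance, take $F=8$ and delete one coordinate. The scheme has length $464$ and corrects $119$ errors. A concatenated scheme needs at least $\lceil2^{16/3}\rceil=41$ words at distance $239$. Adding a parity bit and applying \eqref{eq:plotkin} shows that its peak length is at least $468$.
\end{exmp}

In the example, different transmitted words may be close, provided that no user has to tell them apart. We now use this freedom for a general instance.

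For a sequence $\sigma=(k_1,\dots,k_t)$ of users, let $U_\sigma=U_{k_1}\cap\dots\cap U_{k_t}$, with $U_\emptyset=\F_q^m$. If $\sigma$ is nonempty, let $\sigma^-$ be $\sigma$ without its last term, and put
\[
B_\sigma=U_{\sigma^-}\cap V_{k_t}\supseteq U_\sigma .
\]
The \emph{increment} of $\sigma$ is $\dim B_\sigma-\dim U_\sigma$. We call $\sigma$ a \emph{chain} if all its nonempty prefixes have positive increments. The sum of these increments is its \emph{value} $a(\sigma)$. The empty sequence is a chain of value $0$. Let $a$ be the largest value of a chain.

\begin{lem}\label{lem:chain}
There are fewer than $C$ nonempty chains, and $a\le\alpha$.
\end{lem}
\begin{IEEEproof}
A repeated user gives increment $0$. So the number of nonempty chains is at most $\sum_{t=1}^KK!/(K-t)!<3K!$.

Let $\sigma_1,\dots,\sigma_t$ be the nonempty prefixes of a chain $(k_1,\dots,k_t)$, and let $G_i$ be a complement of $U_{\sigma_i}$ in $B_{\sigma_i}$. Take $z_i\in G_i$, not all zero, and let $i$ be the first index with $z_i\ne0$. Then $z_i\in V_{k_i}\setminus U_{k_i}$, and all later terms lie in $U_{k_i}$. Hence $\sum_jz_j\in V_{k_i}\setminus U_{k_i}$. So the sum of the $G_i$ is direct and lies in $\mathcal Z\cup\{0\}$.
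\end{IEEEproof}

\begin{thm}\label{thm:alpha}
If $D\ge12C^2q^{2a}m\ln q$, then $\mathcal I$ has a linear $\delta$-error correcting code whose length $n$ satisfies
\[
A_q(n,D)<4Cq^a .
\]
\end{thm}
\begin{IEEEproof}
If $a=0$, then $\mathcal Z$ is empty and we take $n=0$. Assume $a\ge1$. Give each nonempty chain the weight
\[
w_\sigma=q^{a(\sigma)}-q^{a(\sigma^-)},
\]
and let $T$ be the total weight. Then $1\le T\le Cq^a-1$.

We draw a random linear functional $f$ on $\F_q^m$ in two steps. First choose $\sigma$ with probability $w_\sigma/T$. Then choose $f$ uniformly among the functionals that vanish on $U_\sigma$ but not on all of $B_\sigma$.

A uniform functional vanishing on a subspace $U$ is nonzero at $z$ with probability $\gamma(1-\mathbf 1_U(z))$. Among those vanishing on $U_\sigma$, a fraction $q^{a(\sigma^-)-a(\sigma)}$ vanish on $B_\sigma$. Subtracting these and averaging over $\sigma$ gives
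\[
\Pr(f(z)\ne0)=\gamma\big(1-\Phi(z)/T\big),
\]
where the following sum runs over nonempty chains:
\[
\Phi(z)=\sum_{\sigma}\Big(q^{a(\sigma)}\mathbf 1_{U_\sigma}(z)-q^{a(\sigma^-)}\mathbf 1_{B_\sigma}(z)\Big).
\]

We claim that $\Phi\le-1$ on $\mathcal Z$. Let $z\in V_k\setminus U_k$, and let $\Pi$ be the set of chains $\sigma$, including the empty one, with $z\in U_\sigma$. The positive terms of $\Phi(z)$ add up to $\sum_{\sigma\in\Pi}q^{a(\sigma)}-1$. For each $\sigma\in\Pi$, let $\sigma k$ be $\sigma$ with $k$ appended. Then $z\in B_{\sigma k}\setminus U_{\sigma k}$. So $\sigma k$ is a chain, and it contributes the negative term $-q^{a(\sigma)}$. These chains are distinct, which proves the claim. Therefore
\[
\Pr(f(z)\ne0)\ge\gamma(1+1/T)\qquad\text{for all }z\in\mathcal Z.
\]

Now let the coordinates of $L$ be $n$ independent copies of $f$, where
\[
n=\left\lceil\frac D\gamma\cdot\frac{2T}{2T+1}\right\rceil\ge\frac{2D}3\ge8T^2m\ln q .
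\]
For $z\in\mathcal Z$, the mean weight of $Lz$ exceeds $D$ by at least $\gamma n/(2T)$. By Hoeffding's inequality and $\gamma\ge1/2$, the weight is below $D$ with probability at most $e^{-n/(8T^2)}\le q^{-m}$. Since $|\mathcal Z|<q^m$, some $L$ corrects $\delta$ errors.

Finally, $D\ge8T^2\ge4T+2$. By \eqref{eq:plotkin}, a code of distance $D$ with $4T+2$ words has length at least
\[
\frac D\gamma\cdot\frac{2T}{2T+1}+\frac D{\gamma(4T+2)}>n .
\]
Hence $A_q(n,D)<4T+2<4Cq^a$.
\end{IEEEproof}

\begin{cor}\label{cor:iff}
For every instance with $K$ users and all sufficiently large $\delta$,
\[
N_q[\alpha,D]\le\mathcal N_q[\mathcal I,\delta]<N_q\big[\alpha+\lceil\log(12K!)\rceil,\,D\big].
\]
If $q\ge12K!$, then $\mathcal N_q[\mathcal I,\delta]=N_q[\kappa,D]$ holds for every $\delta$ if and only if $\alpha=\kappa$.
\end{cor}
\begin{IEEEproof}
The inequalities follow from \eqref{eq:bounds}, Lemma~\ref{lem:chain} and Theorem~\ref{thm:alpha}. For $q\ge12K!$ the right side is $N_q[\alpha+1,D]$, which is at most $N_q[\kappa,D]$ when $\kappa>\alpha$. When $\kappa=\alpha$, the bounds in \eqref{eq:bounds} coincide.
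\end{IEEEproof}

\section{Lower Bound for All Prefetching Schemes}\label{sec:lower}
For a nonlinear prefetching scheme $\alpha$ is not defined, so we work with pairwise confusable libraries. The following lemma turns the entropy bound of \cite[Lemma~2]{YMA} into a bound on code size.

\begin{lem}\label{lem:clique}
Let the library be uniformly distributed. For any $\delta$-error correcting scheme, any demand $\bd$ and any users $k_1,\dots,k_t$,
\[
FP_\bd\ge\sum_{i=1}^tH\big(X_{d_{k_i}}\,\big|\,Y_{k_1},\dots,Y_{k_i},X_{d_{k_1}},\dots,X_{d_{k_{i-1}}}\big).
\]
\end{lem}
\begin{IEEEproof}
For a set $\Omega$ of libraries, let $\omega(\Omega)$ be the largest size of a pairwise confusable subset. Such a subset is mapped injectively to a code of distance at least $D$, so $\omega(\Omega)\le A_q(n_\bd,D)$. We show by induction on $t$ that $\log\omega(\Omega)$ is at least the sum in the lemma, for every distribution of the library on $\Omega$. The case $t=0$ is trivial.

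Let $\Omega_{y,x}$ be the part of $\Omega$ where $Y_{k_1}=y$ and $X_{d_{k_1}}=x$. For fixed $y$, libraries with different $x$ are confusable. Thus $\omega(\Omega)\ge\sum_x\omega(\Omega_{y,x})$, and concavity of the logarithm gives
\[
\log\omega(\Omega)\ge\sum_x\Pr(x|y)\log\frac{\omega(\Omega_{y,x})}{\Pr(x|y)}.
\]
Apply the induction hypothesis to $k_2,\dots,k_t$ and the conditional distribution on $\Omega_{y,x}$, and average over $y$.
\end{IEEEproof}

\begin{thm}\label{thm:lower}
For all $q,N,K,M,F$ and $\delta$,
\[
P^*_{\mathrm{worst}}\ge\rw(M),\qquad P^*_{\mathrm{avg}}\ge\ra(M).
\]
\end{thm}
\begin{IEEEproof}
\emph{Averaging.} Fix a scheme. Let $h(i,j)$ be the entropy of $i$ distinct caches given $j$ distinct files, divided by $F$ and averaged over all choices of the caches and files. For $i\in[J]$ put
\[
u_i=\frac{h(i,i-1)}i,\quad\tau_i=\frac{h(i,i-1)-h(i,i)}i,\quad e_i=1-i\tau_i .
\]
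Then $Fe_i$ is the average entropy of a file given $i$ caches and $i-1$ other files. In particular $e_i\ge0$, and clearly $\tau_i\ge0$.

Take $\bd$ uniform subject to $N_e(\bd)=t$. Order the requested files at random, and choose for each a random user requesting it. By symmetry, the resulting tuples of distinct users and distinct files are uniform and independent. Lemma~\ref{lem:clique} gives
\[
\mathbb E[P_\bd\mid N_e(\bd)=t]\ge e_1+\dots+e_t .
\]
It is therefore enough to prove $\sum_ip_ie_i\ge\rho_p(M)$ for our two choices of $p$.

For both choices the sequence $ip_i$ is unimodal. This is clear for $p_i=1$. For the other choice, $\Pr(N_e(\bd)=t)$ is proportional to $N(N-1)\cdots(N-t+1)$ times the Stirling number $\genfrac\{\}{0pt}{}Kt$, and both factors are log-concave in $t$ \cite{Lieb}. Tail sums and products of positive log-concave sequences are log-concave, so $ip_i$ is log-concave.

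\emph{Entropy constraints.} We have
\begin{equation}
u_1\le M,\quad u_{i+1}\le u_i-\tau_i,\quad(N-i+1)\tau_i\le u_i, \label{eq:constr}
\end{equation}
the second for $i<J$. The first is the cache constraint. The second is Han's inequality $h(i+1,i)/(i+1)\le h(i,i)/i$. For the third, independence of the files makes $h(i,j)-h(i,j+1)$ nondecreasing in $j$. Sum these differences over $i-1\le j\le N-1$ and use $h(i,N)=0$.

\emph{A supporting line.} Fix $\lambda\ge0$. For $x\in[0,J]$ let $w_i=p_i\min\{1,(x-i+1)^+\}$ and $v_i=iw_i$. The sequence $v_i$ is again unimodal. Choose the largest $x$ such that
\begin{equation}
\sum_{i>r}v_i\le\lambda(N-r)\qquad\text{for all }0\le r<J. \label{eq:feas}
\end{equation}
We claim that $\sum_iv_i\tau_i\le\lambda M$. Define $\mu_{J+1}=0$ and
\[
\mu_i=\mu_{i+1}+\frac{(v_i-\mu_{i+1})^+}{N-i+1}.
\]
By \eqref{eq:constr} and downward induction on $i$,
\[
\sum_{j\ge i}v_j\tau_j\le v_i\tau_i+\mu_{i+1}(u_i-\tau_i)\le\mu_iu_i .
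\]
So the claim follows once we show $\mu_1\le\lambda$.

Let $\ell$ be the largest index with $v_\ell<\mu_{\ell+1}$, or $\ell=0$ if there is none. Then $\ell<J$. For $i>\ell$ the recursion reads $(N-i+1)\mu_i=(N-i)\mu_{i+1}+v_i$. Hence
\[
\mu_{\ell+1}=\frac1{N-\ell}\sum_{i>\ell}v_i\le\lambda .
\]
If $\ell\ge1$, then $v_\ell<\mu_{\ell+1}\le\max_{i>\ell}v_i$. Unimodality gives $v_i\le v_\ell$ for all $i\le\ell$, so $\mu_1=\mu_{\ell+1}$. This proves the claim, and consequently
\begin{equation}
\sum_ip_ie_i\ge\sum_iw_ie_i\ge\sum_iw_i-\lambda M. \label{eq:line}
\end{equation}

Next we show that $\sum_iw_i=R'+\lambda M'$ for one of the points $(M',R')$ in \eqref{eq:points}. If $x=J$, take the point with $M'=0$. Otherwise put $s=\lfloor x\rfloor+1$. By maximality of $x$, equality holds in \eqref{eq:feas} for some $r<s$. For the point $(s,r)$,
\begin{align*}
R'+\lambda M'&=\sum_{i<s}p_i-\sum_{r<i<s}\frac{ip_i}s+\sum_{r<i\le s}\frac{iw_i}s\\
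&=\sum_{i<s}p_i+w_s=\sum_iw_i .
\end{align*}
Thus the right side of \eqref{eq:line} is at least $\min(R'+\lambda M')-\lambda M$, the minimum being over \eqref{eq:points}. Since $\rho_p$ is nonincreasing, the supremum of this expression over $\lambda\ge0$ is $\rho_p(M)$.
\end{IEEEproof}

\section{Optimal Error Correcting Delivery Scheme for Many Errors}\label{sec:opt}
By Theorem~\ref{thm:alpha}, it remains to find a linear prefetching scheme whose chains have small value. We use a generalization of CFL prefetching.

Let $b$ be the least positive integer with $2^b\ge\max(N,K)$, and fix distinct elements $\xi_1,\dots,\xi_{\max(N,K)}$ of $\F_{q^b}$. A \emph{block of type $(s,r)$} consists of $sb$ symbols of each file, arranged as an $N\times s$ matrix $W$ over $\F_{q^b}$ with one row per file. User $k$ stores
\[
\Gamma Wg_k,\qquad g_k=(1,\xi_k,\dots,\xi_k^{s-1})^{\mathsf T},
\]
where $\Gamma$ is the $(N-r)\times N$ Vandermonde matrix with entries $\xi_j^{\,i-1}$. This takes $(N-r)b$ symbols, which corresponds to cache size $(N-r)/s$. For $r=N-1$ the matrix $\Gamma$ is a row of ones, so each user caches a sum over all files, as in \cite{CFL}.

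\begin{lem}\label{lem:block}
In a block of type $(s,r)$, a sequence of $i$ users requesting distinct files has increment $sb\,e_i^{s,r}$.
\end{lem}
\begin{IEEEproof}
Consider the matrices $W$ for which $j$ given rows and $i$ given caches vanish. They form the kernel of a map $W'\mapsto\Gamma'W'G$, where $\Gamma'$ consists of $N-j$ columns of $\Gamma$ and $G$ has $i$ of the vectors $g_k$ as columns. Over $\F_{q^b}$ this kernel has dimension
\[
(N-j)s-\min(N-r,N-j)\min(i,s).
\]
The spaces $B_\sigma$ and $U_\sigma$ are the cases $j=i-1$ and $j=i$. Their dimensions differ by $s$ if $i\le r$, and by $s-\min(i,s)$ if $i>r$.
\end{IEEEproof}

Define
\[
c=2J^2b+\log_2(12K!),\qquad D_0=12C^2q^{2JF}NF\ln q .
\]
The constant $c$ depends only on $N$ and $K$.

\begin{thm}\label{thm:main}
For all $q,N,K,M,F$ and every $\delta$ with $2\delta+1\ge D_0$,
\begin{align*}
\rw(M)&\le P^*_{\mathrm{worst}}\le\rw(M)+c/F,\\
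\ra(M)&\le P^*_{\mathrm{avg}}\le\ra(M)+c/F .
\end{align*}
Each upper bound is achieved with linear prefetching and linear delivery.
\end{thm}
\begin{IEEEproof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, let $p$ be the relevant weights. Write $(M,\rho_p(M))$ as a convex combination of two points of \eqref{eq:points}, with coefficients $\theta$ and $1-\theta$. Let $\bar e_i$ be the same combination of their values $e_i^{s,r}$, so that $\sum_ip_i\bar e_i=\rho_p(M)$. For the point with zero memory we use the value $1$ for every $i$, and a block is one uncached symbol of each file.

Form as many blocks of the first type as fit in $\theta F$ symbols of each file, and as many of the second type as fit in $(1-\theta)F$ symbols. Fewer than $2Jb$ symbols of each file remain, and they are not cached. Each cache holds at most $MF$ symbols.

Fix $\bd$. A user who requests the same file as an earlier user gives increment $0$. Hence the users in a chain request distinct files, and a chain has at most $N_e(\bd)$ terms. The spaces $V_k$ and $U_k$ are direct sums over the blocks, so increments add. By Lemma~\ref{lem:block}, the $i$th increment of a chain is at most $F\bar e_i+2Jb$. It is also at most $F$. Therefore
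\[
a\le JF\quad\text{and}\quad a\le F\sum_{i\le N_e(\bd)}\bar e_i+2J^2b .
\]
Theorem~\ref{thm:alpha} applies with $m=NF$. It gives a linear delivery with
\[
P_\bd\le\sum_{i\le N_e(\bd)}\bar e_i+\frac cF .
\]
Take the maximum or the mean over $\bd$.
\end{IEEEproof}

The next corollary expresses the result without payload rates.

\begin{cor}\label{cor:frac}
Let $q=2$, and fix $N$, $K$ and $M<N$. As $\varepsilon\to0$, the largest $F$ for which some scheme of peak length $n$ corrects $\delta\ge(1/4+\varepsilon)n$ errors, with $n$ unrestricted, is
\[
\frac{\log_2(1/\varepsilon)}{\rw(M)}+O(1).
\]
For concatenated schemes it is at most $\log_2(1/\varepsilon)/R_0(M)+O(1)$.
\end{cor}
\begin{IEEEproof}
Write $\rho=\rw(M)$, which is positive for $M<N$. If $\delta\ge(1/4+\varepsilon)n$, then \eqref{eq:plotkin} gives $A_2(n,D)\le1+1/(4\varepsilon)$. The two upper bounds now follow from Theorem~\ref{thm:lower} and \eqref{eq:concat}.

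Conversely, let $D\ge D_0$. In the scheme of Theorem~\ref{thm:main} we have $2T+1\le2^{\rho F+c}$ for every demand. Its peak length is therefore at most $2D(1-2^{-\rho F-c})+1$. For large $D$ this gives $\delta/n>\frac14(1+2^{-\rho F-c})$, which is at least $1/4+\varepsilon$ when $\rho F+c\le\log_2(1/(4\varepsilon))$.
\end{IEEEproof}

\section{The Limit of Concatenation}\label{sec:concat}
The best concatenated peak payload rate tends to $R_0(M)$ as $F\to\infty$, uniformly in $\delta$. So by Theorems~\ref{thm:lower} and~\ref{thm:main}, concatenation is within $o(1)$ of the optimal peak payload rate, uniformly in $\delta$, if and only if $R_0(M)=\rw(M)$. We now decide this for small buffers.

\begin{thm}\label{thm:small}
Let $K>N\ge2$. Then $\rw(M)=N(1-M)$ for $0\le M\le1/N$, and the following hold.
\begin{enumerate}
\item If $M\le1/K$ and $MF$ is an integer, then for every $\delta$ a concatenated scheme with CFL prefetching has the least peak length among all schemes.
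\item If $1/K<M\le1/N$, then every concatenated scheme has peak payload rate at least $N(1-M)+\eta$, where
\[
\eta=\frac{M-1/K}{K-N+1}.
\]
If moreover $F>c/\eta$ and $2\delta+1\ge D_0$, then a linear scheme has strictly smaller peak length than every concatenated scheme.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
For $p_i=1$, the point $(s,r)$ of \eqref{eq:points} satisfies
\[
N-R'=\sum_{i>r}\min(1,i/s)\le N(N-r)/s=NM'.
\]
So no point lies below the line $N(1-M)$. The points $(0,N)$ and $(1/N,N-1)$ lie on it, the latter being $(s,r)=(N,N-1)$. This gives the formula for $\rw$.

1) We use the CFL scheme with $K$ subfiles, as in \cite{GV}. Take disjoint subfiles $X_{j,1},\dots,X_{j,K}$ of $MF$ symbols from each file $j$. User $k$ caches $\sum_jX_{j,k}$.

If $N_e(\bd)<N$, send the requested files, which have at most $(N-1)F\le N(1-M)F$ symbols. Otherwise send $X_{j,k}$ for all $k$ and all $j\ne d_k$, so that user $k$ learns $X_{d_k,k}$. For each file $j$, choose one user $k$ requesting it and send $X_{j,k}-X_{j,k'}$ for the other users $k'$ requesting it. Finally send the uncached symbols. Every user can decode, and the number of symbols is
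\[
\big(K(N-1)+K-N\big)MF+N(F-KMF)=N(1-M)F .
\]
Concatenate with a shortest code of distance at least $D$ that has $q^{N(1-M)F}$ words. By Theorem~\ref{thm:lower}, no scheme has smaller peak length.

2) We need an error-free converse. Bounds of this type are given in \cite{KRJ}, and we include a short proof of one that suffices. Take an error-free scheme with peak rate $N(1-M)+\Delta$. Measure entropies in units of $F$, and let $X'=(X_1,\dots,X_{N-1})$.

Fix $k$, and choose a demand in which all files are requested and only user $k$ requests $X_N$. Let $E$ be the transmission. Since $(E,X',Y_k)$ determines the library, $H(E,X')\ge N-M$. If $\Lambda$ is a set of $N-1$ users other than $k$ with distinct requests, then $(E,Y_\Lambda)$ determines $X'$. Hence
\[
H(E,X',Y_\Lambda)\le H(E)+(N-1)M\le N-M+\Delta .
\]
Every user $j\ne k$ belongs to such a set, so $H(Y_j|E,X')\le\Delta$.

Let $Y_{-k}$ denote all caches other than $Y_k$. Adding the $K-N$ of them that lie outside $\Lambda$, we get
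\[
H(E,X',Y_{-k})\le N-M+(K-N+1)\Delta .
\]
It follows that
\begin{align*}
H(Y_k|X',Y_{-k})&\ge H(Y_k|E,X',Y_{-k})\\
&=N-H(E,X',Y_{-k})\\
&\ge M-(K-N+1)\Delta .
\end{align*}
The sum of the left side over $k$ is at most $H(Y_1,\dots,Y_K|X')\le1$. Thus $\Delta\ge\eta$, and \eqref{eq:concat} gives the bound for concatenated schemes. For $F>c/\eta$, the scheme of Theorem~\ref{thm:main} has a smaller peak payload rate, and hence a smaller peak length.
\end{IEEEproof}

\begin{exmp}
Consider the system with $N=3$ and $K=4$ that is treated in \cite{KTR} at $M=1/4$, and increase the cache size to $M=1/3$. With blocks of type $(3,2)$, user $k$ caches one Reed--Solomon symbol of $X_1+X_2+X_3$. For $2\delta+1\ge D_0$ the peak payload rate is at most $2+c/F$. Error-free schemes obey $8M+4R_0(M)\ge11$ \cite[Lemma~1]{KRJ}, so concatenation needs at least $25/12$.
\end{exmp}

For larger caches the gap is wider.

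\begin{cor}\label{cor:two}
Let $q=2$, let $K$ be even, let $N>K^2/2$ and let $M=N/2$. Every concatenated scheme has peak payload rate at least $K/(K+2)$, while $P^*_{\mathrm{worst}}\le1/2+c/F$ for $2\delta+1\ge D_0$. The supremum of $R_0(M)/\rw(M)$ over all $N$, $K$ and $M<N$ lies between $2$ and $2.00884$.
\end{cor}
\begin{IEEEproof}
The point $(s,r)=(2,0)$ gives $\rw(N/2)\le1/2$. In \eqref{eq:ymalow} take $j=K/2$. Then $u\ge K\ge2v$, so the hypothesis holds, and
\[
R_0(N/2)\ge\frac{3K/2+1}{K/2+1}-\frac{K+1}{K/2+1}=\frac K{K+2}.
\]
The claims follow from \eqref{eq:concat}, Theorem~\ref{thm:main} and \eqref{eq:ymaup}, on letting $K\to\infty$ for the supremum.
\end{IEEEproof}

\section{Conclusion}
When the number of errors is exponentially large in the file size, the cost of delivery under linear prefetching is governed by the generalized independence number. This determines the optimal peak and average payload rates over all schemes to within $O(1/F)$ for every $N$, $K$ and $M$, although the error-free tradeoff is still unknown. For $K>N\ge2$ and $M\le1/N$, it shows that concatenation is asymptotically optimal in peak payload rate for all $\delta$ exactly when $M\le1/K$, the range considered in \cite{KTR}. We have not determined how few errors suffice for concatenation to fail. In particular, we leave open whether it fails under optimal prefetching when $\delta$ grows linearly with $F$.

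\begin{thebibliography}{99}
\bibitem{MaN} M. A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 5, 2014.
\bibitem{CFL} Z. Chen, P. Fan and K. B. Letaief, ``Fundamental limits of caching: Improved bounds for users with small buffers,'' \emph{IET Commun.}, vol. 10, no. 17, 2016.
\bibitem{KTR} N. S. Karat, A. Thomas and B. S. Rajan, ``Optimal error correcting delivery scheme for an optimal coded caching scheme with small buffers,'' arXiv:1801.02061.
\bibitem{DSC} S. H. Dau, V. Skachek and Y. M. Chee, ``Error correction for index coding with side information,'' arXiv:1105.2865.
\bibitem{ByC} E. Byrne and M. Calderini, ``Error correction for index coding with coded side information,'' arXiv:1506.00785.
\bibitem{KTR2} N. S. Karat, A. Thomas and B. S. Rajan, ``Optimal error correcting delivery scheme for coded caching with symmetric batch prefetching,'' arXiv:1712.08113.
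\bibitem{KDTR} N. S. Karat, S. Dey, A. Thomas and B. S. Rajan, ``An optimal linear error correcting delivery scheme for coded caching with shared caches,'' arXiv:1901.03188.
\bibitem{KR} N. S. Karat and B. S. Rajan, ``On the optimality of Ali-Niesen decentralized coded caching scheme with and without error correction,'' arXiv:1903.02408.
\bibitem{YMA} Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 1, 2019; arXiv:1702.04563.
\bibitem{TC} C. Tian and J. Chen, ``Caching and delivery via interference elimination,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 3, 2018.
\bibitem{MT} Y. Ma and D. Tuninetti, ``On coded caching systems with offline users,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{Tun} D. Tuninetti, ``Hotplug coded caching: Uncoded versus row-wise coded placements,'' arXiv:2611.03045.
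\bibitem{KMP} Y. Kochman, A. Mazumdar and Y. Polyanskiy, ``The adversarial joint source-channel problem,'' in \emph{Proc. IEEE ISIT}, 2012.
\bibitem{Pol} Y. Polyanskiy, ``On metric properties of maps between Hamming spaces and related graph homomorphisms,'' arXiv:1503.02779.
\bibitem{Sam} R. \v{S}\'amal, ``Cubical coloring --- fractional covering by cuts and semidefinite programming,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol. 17, 2015.
\bibitem{Plo} M. Plotkin, ``Binary codes with specified minimum distance,'' \emph{IRE Trans. Inf. Theory}, vol. 6, 1960.
\bibitem{Lieb} E. H. Lieb, ``Concavity properties and a generating function for Stirling numbers,'' \emph{J. Combin. Theory}, vol. 5, 1968.
\bibitem{GV} J. G\'omez-Vilardeb\'o, ``Fundamental limits of caching: Improved bounds with coded prefetching,'' arXiv:1612.09071.
\bibitem{KRJ} Vijith Kumar K. P., B. K. Rai and T. Jacob, ``The exact rate memory tradeoff for small caches with coded placement,'' arXiv:2102.04797.
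\end{thebibliography}

\end{document}
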